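# Policy Improvement with Optimal Sample Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

Reusing samples from earlier policies lowers the variance of a policy update, but existing policy improvement guarantees pay for it with a penalty that grows with the age of the data. We strengthen the generalized policy improvement lower bound of Queeney, Paschalidis, and Cassandras so that older data can be added without increasing the penalty. In every Markov decision process, our bound is at least as tight as theirs and has at least as large an effective sample size. Its worst-case trade-off between penalty and effective sample size is exactly optimal. Given trust regions of normalized radius $\eta$, $n$ samples per policy, and a long enough buffer, it certifies the change in performance to an accuracy of order $\eta+\sqrt{(\eta/n)\log(en/\eta)}$, even when policies depend on earlier data. We prove that this rate is minimax optimal, including the logarithm, and that guarantees computed from state-action samples alone cannot beat $(\eta/n)^{1/3}$.

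## 1 Introduction

A reinforcement learning method is easier to trust when each update comes with a performance guarantee, and cheaper to run when each sample serves many updates. On-policy methods [10, 11] are built on such guarantees, but they discard their data after every update.

Queeney et al. [1] extended the guarantee to data from the last $M$ policies and derived the algorithm GePPO from it. Their penalty is an average distance between the future policy and the policies that produced the data. A longer buffer therefore forces proportionally smaller steps. The net gain in their analysis is a factor below $2$ for uniform weights, and we show that it is at most $9/4$ for any policy weights.

This limit comes from weighting a sample only by its age. The probability that each stored policy assigns to the actions leading up to the sample is also known. We use these probabilities to pass weight from older batches to newer ones wherever the older batches cover the target poorly. Our contributions are the following:

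1. We prove a lower bound that dominates the main theorem of [1] without further assumptions. Its penalty involves only as many recent policies as the user chooses, while its effective sample size draws on the whole buffer. The worst-case trade-off between the two is exactly optimal (Theorems 1 and 2).
2. We turn the bound into a high-probability guarantee that remains valid when each policy is trained on the preceding batches (Theorem 3).
3. We replace the constant-factor gain of [1] by one that can be arbitrarily large. We also prove a minimax lower bound that matches Theorem 3, and a polynomially worse lower bound for methods that use only state-action samples (Theorems 4 and 5).

## 2 Related work

**Policy improvement bounds.** The on-policy theory is due to Kakade and Langford [8], Schulman et al. [10], and Achiam et al. [9]. Li et al. [7] refine its dependence on the horizon for a single behavior policy. The multi-policy bound of [1] was developed into a family of algorithms in [2]. Gan et al. [3] and Wang and Yang [4] give variants that avoid re-estimating advantages. Most recently, Montenegro et al. [5] prove bounds for uniform and per-step balance heuristic weights with stale advantages. The bounds in [1–5] all penalize the distance to older policies, and their surrogate objectives are averages over state-action pairs. Theorem 5 shows that no guarantee computed from such pairs can attain our rate.

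**Importance sampling with several policies.** The balance heuristic of Veach and Guibas [12] is the standard way to combine several sampling distributions. Papini et al. [13] control its second moment through Rényi divergences, which a total variation trust region does not bound. The balance heuristic also makes the weight of an old sample depend on later policies, which destroys the martingale structure under adaptive sampling [14, 6]. The closest work to our finite-sample analysis is that of Montenegro et al. [6]. They avoid this dependence by shrinking each trajectory ratio separately, at the price of a bias, and they assume bounded importance weight variance. We borrow their strategy of applying Freedman's inequality at a fixed target and then making the result uniform over targets.

**Techniques.** Our weights combine three known devices: truncation [15], the harmonic correction of Metelli et al. [16], and sequential "stick-breaking" allocation, which Hadad et al. [17] use in adaptive experiments. We are not aware of earlier uses of the resulting recursion or of its sharp total variation analysis. Our statistical lower bound uses a testing argument of the kind applied to off-policy evaluation by Ma et al. [18]. Cube-root rates are familiar from learning under distribution drift [19].

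## 3 Preliminaries

**Reinforcement learning framework.** Fix a Markov decision process (MDP) with bounded rewards and discount $\gamma\in(0,1)$. Policies are stationary and have densities with respect to a common $\sigma$-finite measure on actions. We write $J(\pi)$ for the expected discounted return, $A^\pi$ for the advantage function, and $d^\pi$ for the normalized discounted visitation distribution. For a current policy $\pi_k$ and a future policy $\pi$, set

$$g(s)=\mathbb E_{a\sim\pi(\cdot\mid s)}[A^{\pi_k}(s,a)],\qquad C=C^{\pi,\pi_k}=\sup_s|g(s)|,\qquad \Delta(\pi)=(1-\gamma)\big(J(\pi)-J(\pi_k)\big).$$

The performance difference lemma [8] states that $\Delta(\pi)=\mathbb E_{s\sim d^\pi}[g(s)]$. Let $\operatorname{TV}(\pi,\pi')(s)$ be the total variation distance between the action distributions at $s$, and define

$$\delta(\pi,\pi')=\frac{\gamma}{1-\gamma}\,\mathbb E_{s\sim d^{\pi'}}\big[\operatorname{TV}(\pi,\pi')(s)\big].$$

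**Generalized policy improvement lower bound.** In this notation, the result that we strengthen reads as follows.

**Lemma 1** (Queeney et al. [1, Theorem 1]). *For every distribution $\nu$ over the prior policies $\pi_k,\pi_{k-1},\dots,\pi_{k-M+1}$,*

$$J(\pi)-J(\pi_k)\ge\frac1{1-\gamma}\sum_i\nu_i\,\mathbb E_{s\sim d^{\pi_{k-i}}}[g(s)]-\frac{2C}{1-\gamma}\sum_i\nu_i\,\delta(\pi,\pi_{k-i}).\tag{1}$$

In [1], $g(s)$ is written as the mean of $\frac{\pi(a\mid s)}{\pi_{k-i}(a\mid s)}A^{\pi_k}(s,a)$ under $\pi_{k-i}$. That form requires a support condition, which we do not need. The on-policy bound of [9] is the case $\nu_0=1$.

**Histories.** The usual way to draw a state from $d^\pi$ is to run $\pi$ until an independent time $T$ with $\mathbb P(T=t)=(1-\gamma)\gamma^t$. We keep the whole history $h=(s_0,a_0,\dots,s_T)$ and call it one *sample*. Let $P^\pi$ be its law and let $\mathbb E_i$ denote expectation under $P^{\pi_{k-i}}$. Functions of the state, such as $g$, are evaluated at $s_T$. Put $D(\pi,\pi')=\operatorname{TV}(P^\pi,P^{\pi'})$. The visitation bound of [9] extends to histories.

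**Lemma 2.** *For all policies $\pi$ and $\pi'$, we have $D(\pi,\pi')\le\min\{1,\delta(\pi,\pi')\}$.*

*Proof.* This is the standard hybrid argument, recalled in Appendix A.1. ∎

**Trust regions.** We say that the *trust region of radius $\eta$* holds if

$$\delta(\pi,\pi_k)\le\eta\quad\text{and}\quad\delta(\pi_{j+1},\pi_j)\le\eta\quad\text{for }k-M+1\le j<k.\tag{2}$$

The total variation target $\epsilon/2$ of [1] corresponds to $\eta=\gamma\epsilon/(2(1-\gamma))$. Since $D$ obeys the triangle inequality, (2) implies

$$D(\pi_k,\pi_{k-i})\le i\eta,\qquad D(\pi,\pi_{k-i})\le(i+1)\eta.\tag{3}$$

**Effective sample size.** Suppose that each of $M$ fixed policies supplies $n$ independent samples, and that a sample from $\pi_{k-i}$ receives weight $v_i(h)$. Define

$$\sigma^2(v)=\sum_{i=0}^{M-1}\mathbb E_i[v_i^2].$$

For $|f|\le1$, the empirical version of $\sum_i\mathbb E_i[v_if]$ has variance at most $\sigma^2(v)/n$. We call $n/\sigma^2(v)$ the *effective sample size*. For constant weights $v_i=\nu_i$, this is the quantity $n/\sum_i\nu_i^2$ used in [1].

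## 4 Sequential policy improvement lower bound

Our weights steer the buffer toward an *anchor* policy $\mu$, which in applications is either $\pi$ or $\pi_k$. Choose $1\le L\le M$ and a distribution $\nu$ on $\{0,\dots,L-1\}$, and let

$$b_i=\frac1{\sum_{j<L}\nu_j^2}+i-L,\qquad i=L,\dots,M.$$

The number $b_i$ is the effective number of batches that are newer than batch $i$. When $\nu$ is uniform, $b_i=i$.

**Definition 1** (Sequential Weights). For a history with $\prod_{t<T}\mu(a_t\mid s_t)>0$, let

$$u_i=\prod_{t<T}\frac{\pi_{k-i}(a_t\mid s_t)}{\mu(a_t\mid s_t)}.$$

Starting from $z_M=1$, define

$$w_i=\frac{z_{i+1}}{b_i+u_i},\quad z_i=b_iw_i\qquad(i=M-1,\dots,L),$$

$$w_i=\frac{\nu_i\,z_L}{\max\{1,u_i\}}\qquad(i=L-1,\dots,0).$$

On all other histories, set every $w_i$ to zero.

Here $z_i$ is the fraction of the anchor's mass at $h$ that batches $M-1,\dots,i$ have left unclaimed. A batch that rarely produces $h$ claims little, and leaves more to its successors. The weights do not involve the transition probabilities. Moreover, $w_i$ depends only on the anchor, on $\pi_{k-i}$, and on policies older than $\pi_{k-i}$.

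**Theorem 1** (Sequential Policy Improvement Lower Bound). *Let $\pi_k,\dots,\pi_{k-M+1}$, $\pi$, and $\mu$ be arbitrary policies. Write $D_i=D(\mu,\pi_{k-i})$ and $\beta=1-\sum_i\mathbb E_i[w_i]$. Then*

$$J(\pi)-J(\pi_k)\ge\frac1{1-\gamma}\sum_{i=0}^{M-1}\mathbb E_i[w_i\,g]-\frac{C}{1-\gamma}\big(\beta+2D(\pi,\mu)\big),\tag{4}$$

*and the following statements hold.*

*(a) The penalty is controlled by the $L$ newest policies:*

$$0\le\beta\le\sum_{i<L}\nu_iD_i\le\sum_{i<L}\nu_i\,\delta(\mu,\pi_{k-i}).$$

*(b) The effective sample size draws on all $M$ policies:*

$$\sigma^2(w)\le\frac1{b_M}+\sum_{i=L}^{M-1}\frac{D_i}{b_ib_{i+1}}\le\sum_{i<L}\nu_i^2.$$

*(c) If $\mu=\pi$, the right-hand side of (4) is at least the right-hand side of (1) for the same $\nu$.*

*Proof.* For $i\ge L$, the recursion gives $u_iw_i=z_{i+1}-z_i$ and $u_iw_i^2+z_i^2/b_i=z_{i+1}^2/(b_i+u_i)$. We sum these identities over $i$ and integrate against $P^\mu$. Appendix A.2 gives the full argument. ∎

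With $\mu=\pi$, Theorem 1 dominates Lemma 1 for every $\nu$, since $L=M$ is allowed. The lower bound is no smaller, the penalty is at most half as large, and the effective sample size is no smaller.

With $\mu=\pi_k$, the weights do not depend on $\pi$, so the surrogate objective is linear in $\pi$, as it is in GePPO. If we also take $L=1$, then $\beta=0$, and under (2) we obtain

$$\Delta(\pi)\ge\sum_{i=0}^{M-1}\mathbb E_i[w_i\,g]-2C\eta,\qquad\sigma^2(w)\le\frac1M+\eta\log M.$$

Thus all $M$ batches are used at the on-policy penalty. By comparison, the analysis of [1] with uniform weights charges $(M+1)C\eta$ for $\sigma^2=1/M$.

We next compare our weights with all alternatives. For bounded real weights $v_i(h)$, define

$$\operatorname{bias}(v)=\sup_{|f|\le1}\Big|\mathbb E_{s\sim d^\mu}[f(s)]-\sum_i\mathbb E_i[v_i\,f(s_T)]\Big|.$$

This is the smallest penalty coefficient that is valid for all bounded functions of the state.

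**Theorem 2** (Exact Optimality). *Let $\nu$ be uniform on $\{0,\dots,L-1\}$, let $0\le\delta_0\le\dots\le\delta_{M-1}\le\gamma$, and set*

$$\Phi=\frac1M+\frac1{L^2}\sum_{i<L}\delta_i+\sum_{i=L}^{M-1}\frac{\delta_i}{i(i+1)}.$$

*Whenever $\delta(\mu,\pi_{k-i})\le\delta_i$ for all $i$, the sequential weights satisfy $\operatorname{bias}(w)=\beta$ and*

$$\sigma^2(w)+\frac2L\operatorname{bias}(w)\le\Phi.$$

*Conversely, there are a finite MDP and policies with $\delta(\mu,\pi_{k-i})=\delta_i$ such that $\sigma^2(v)+\frac2L\operatorname{bias}(v)\ge\Phi$ for all weights $v$.*

*Proof.* The worst case consists of prior policies that cover nested parts of $d^\mu$. It is constructed in Appendix A.3. ∎

The converse includes signed weights, the balance heuristic, and weights built from the true visitation distributions. In the worst case, nothing is lost by ignoring the dynamics or by processing the batches in chronological order.

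## 5 Algorithm

During training, each policy is a function of the earlier batches, so the effective sample size alone does not yield a guarantee. The chronological structure of our weights allows us to account for this dependence.

Assume that, given the past, the samples $h_{i,1},\dots,h_{i,n}$ from $\pi_{k-i}$ are independent with law $P^{\pi_{k-i}}$. The policy $\pi_{k-i}$ may depend arbitrarily on earlier data. As in Lemma 1, we work with exact advantages. The empirical surrogate objective is

$$\widehat S(\pi)=\frac1n\sum_{i=0}^{M-1}\sum_{j=1}^n w_i(h_{i,j})\,g(h_{i,j}).$$

Let $\mathcal C$ be a set of $N$ pairs of policies, fixed in advance. For a failure probability $\alpha\in(0,1)$ and a radius $\eta\in(0,1]$, define

$$\ell=\log\frac{2N}{\alpha},\qquad x=\frac\ell n,\qquad\mathcal R=\eta+\sqrt{\frac xM}+\sqrt{x\eta\log\frac e{x\eta}}.$$

Whenever $\mathcal R$ appears, we assume $x\le\min\{M,1/\eta\}$. At the boundary of this range, $\mathcal R$ already exceeds $1$.

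**Theorem 3.** *Use uniform $\nu$, $L=\min\{M,\lceil\sqrt{x/\eta}\,\rceil\}$, and either of the anchors $\mu=\pi$ or $\mu=\pi_k$, chosen in advance. With probability at least $1-\alpha$, every $\pi$ for which $(\pi,\pi_k)\in\mathcal C$ and (2) holds satisfies $|\widehat S(\pi)-\Delta(\pi)|\le4C^{\pi,\pi_k}\mathcal R$. In particular,*

$$J(\pi)-J(\pi_k)\ge\frac{\widehat S(\pi)-4C^{\pi,\pi_k}\mathcal R}{1-\gamma}.\tag{5}$$

*Proof.* For a fixed pair in $\mathcal C$, the estimation error is a martingale whose predictable variation is bounded by Theorem 1(b). Appendix A.4 has the details. ∎

For a finite policy class $\Pi$, we take $\mathcal C=\Pi\times\Pi$ and obtain the following method.

> **Algorithm 1: Policy improvement with sequential weights**
>
> Fill the buffer with $M-1$ batches from $\pi_0\in\Pi$. For $k=0,1,2,\dots$:
>
> 1. Add a batch of $n$ histories from $\pi_k$, and keep the newest $M$ batches.
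> 2. Compute the weights of Theorem 3 with anchor $\pi_k$.
> 3. Let $\pi_{k+1}$ maximize the right-hand side of (5) over a subset of $\{\pi\in\Pi:\delta(\pi,\pi_k)\le\eta\}$ that contains $\pi_k$.

The constraint in step 3 holds, for example, if $\operatorname{TV}(\pi,\pi_k)(s)\le(1-\gamma)\eta/\gamma$ at every state. The right-hand side of (5) vanishes at $\pi=\pi_k$, so each update satisfies $J(\pi_{k+1})\ge J(\pi_k)$ with probability at least $1-\alpha$.

## 6 Sample efficiency analysis

**Update size at a fixed penalty.** We first use the criterion of [1]. An on-policy method takes one step of radius $\eta_0$ per $Bn$ samples, with penalty at most $2C\eta_0/(1-\gamma)$. A method with sample reuse takes $B$ steps of radius $\eta$ in the same period, and must retain both this penalty and an effective sample size of at least $Bn$. Its *gain* is $B\eta/\eta_0$. GePPO sets $\eta=\eta_0/\sum_i\nu_i(i+1)$ [1, Lemma 4].

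**Theorem 4.** *The gain of GePPO is at most $9/4$ for every $\nu$. Given $\eta_0\in(0,1]$, let*

$$\kappa=\eta_0\log(2e/\eta_0),\qquad L=\lceil B\kappa\rceil,\qquad M=L\lceil1/\eta_0\rceil,\qquad\eta=\eta_0/L.$$

*Then the sequential weights with anchor $\pi_k$ and uniform $\nu$ meet both requirements, and their gain is*

$$\frac BL\ge\frac12\min\Big\{B,\frac1\kappa\Big\}.$$

*Proof.* Substitute (3) into Theorem 1, as is done in Appendix A.5. ∎

When $B\kappa\le1$, the gain equals $B$. In this case a full on-policy step can be taken after every batch.

**Limits of sample reuse.** We now allow any way of computing a guarantee. A *procedure* is given $M$ fixed prior policies, their advantage functions, the reward function, $N$ candidates $\pi^1,\dots,\pi^N$, and $n$ independent samples per prior policy. It is not given the transition probabilities. It outputs numbers $\widehat\Delta_1,\dots,\widehat\Delta_N$.

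We say that the procedure has *slack* $\zeta$ if, for every finite MDP with discount $\gamma$ and all policies such that (2) holds for each candidate,

$$\mathbb P\Big(\Delta(\pi^l)-\zeta\,C^{\pi^l,\pi_k}\le\widehat\Delta_l\le\Delta(\pi^l)\ \text{ for all }l\Big)\ge1-\alpha.$$

Theorem 3 provides a procedure with slack $8\mathcal R$.

**Theorem 5.** *Let $\alpha\le1/8$, $\eta\in(0,1]$, and $x\le\min\{M,1/\eta\}$.*

*(a) Every procedure has slack at least $\gamma\mathcal R/9$, even if each sample is a complete trajectory.*

*(b) If each sample is only a pair $(s,a)\sim d^{\pi_{k-i}}$, then every procedure has slack at least $0.9\,\gamma\,(x\eta)^{1/3}$.*

*Proof.* In the main example, a new action is introduced at every update. An action of age $m$ appears in at most $m$ batches, which produces a harmonic sum. The complete argument is in Appendix A.6. ∎

For $\gamma\ge1/2$, Theorems 3 and 5 determine the minimax slack up to an absolute constant, jointly in $\eta$, $M$, $n$, $N$, and $\alpha$.

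To compare the two rates, take $M\ge1/\eta$ and ask for slack of order $\eta$, the order of the on-policy penalty. With state-action samples, this requires $n=\Omega(\ell/\eta^2)$ new samples per update, however long the buffer is. With histories,

$$n=\Theta\big(\ell\,\eta^{-1}\log(e/\eta)\big)$$

new samples per update are necessary and sufficient.

## 7 Conclusion

The age of the data does not have to enter the penalty of a policy improvement bound. Sequential weights move its cost into the effective sample size, where the distance to the $i$-th most recent policy is discounted by $1/(i(i+1))$. The resulting bound dominates that of [1], remains valid under adaptive data collection, and has the minimax optimal accuracy.

Several limitations remain. We assume exact advantages and exact expectations over the final action, and Theorem 3 is stated for finite classes. The weights require storing $M$ policies. The rate improvements concern small $\eta$. For $\eta\ge1$, which includes the experimental settings of [1], Theorem 1 still applies, but even the on-policy penalty $2C\eta$ gives no more than the trivial bound $\Delta(\pi)\ge-C$. We have not evaluated the weights experimentally.

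# Appendix

## A Proofs

### A.1 Proof of Lemma 2

Condition on $T=t$. For $0\le j\le t$, let $P_{t,j}$ be the law of the history when $\pi'$ chooses the first $j$ actions and $\pi$ chooses the rest. The laws $P_{t,j}$ and $P_{t,j+1}$ differ only in the kernel that draws $a_j$. Their distance is therefore $c_j=\mathbb E[\operatorname{TV}(\pi,\pi')(s_j)]$, where $s_j$ is generated by $\pi'$. By the triangle inequality,

$$D(\pi,\pi')\le\sum_{t\ge0}(1-\gamma)\gamma^t\sum_{j<t}c_j=\sum_{j\ge0}\gamma^{j+1}c_j=\delta(\pi,\pi').$$

The bound $D\le1$ holds for any two probability measures. ∎

### A.2 Proof of Theorem 1

We first record what the recursion does at a single history.

**Lemma 3.** *Let $u_0,\dots,u_{M-1}\ge0$, and put $\xi=z_L\sum_{i<L}\nu_i(1-u_i)_+$. Then $0\le z_i\le1$ for $L\le i\le M$, and*

$$\sum_{i=0}^{M-1}u_iw_i=1-\xi,\tag{6}$$

$$\sum_{i=0}^{M-1}u_iw_i^2\le\frac1{b_M}+\sum_{i=L}^{M-1}\frac{(1-u_i)_+}{b_ib_{i+1}}-z_L^2\sum_{i<L}\nu_i^2(1-u_i)_+.\tag{7}$$

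*If $\nu$ is uniform, then $0\le w_i\le1/L$ for all $i$.*

*Proof.* Since $z_i=z_{i+1}b_i/(b_i+u_i)$, every $z_i$ lies in $[0,1]$. Hence $w_i\le1/b_i$ for $i\ge L$ and $w_i\le\nu_i$ for $i<L$, which proves the last claim.

For $i\ge L$, we have $u_iw_i=z_{i+1}-z_i$, and these terms sum to $1-z_L$. For $i<L$, we have $u_iw_i=\nu_iz_L(1-(1-u_i)_+)$, and these terms sum to $z_L-\xi$. This proves (6).

For $i\ge L$, the relation $b_{i+1}=b_i+1$ gives

$$u_iw_i^2+\frac{z_i^2}{b_i}=\frac{z_{i+1}^2}{b_i+u_i}=\frac{z_{i+1}^2}{b_{i+1}}+\frac{z_{i+1}^2(1-u_i)}{(b_i+u_i)b_{i+1}}\le\frac{z_{i+1}^2}{b_{i+1}}+\frac{(1-u_i)_+}{b_ib_{i+1}}.$$

Summing over $i$, we obtain

$$\sum_{i=L}^{M-1}u_iw_i^2+\frac{z_L^2}{b_L}\le\frac1{b_M}+\sum_{i=L}^{M-1}\frac{(1-u_i)_+}{b_ib_{i+1}}.$$

For $i<L$, we have $u_iw_i^2\le\nu_i^2z_L^2\min\{1,u_i\}$. Since $\sum_{i<L}\nu_i^2=1/b_L$,

$$\sum_{i<L}u_iw_i^2\le\frac{z_L^2}{b_L}-z_L^2\sum_{i<L}\nu_i^2(1-u_i)_+.$$

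Adding the last two inequalities proves (7). ∎

*Proof of Theorem 1.* Write $\mathbb E_\mu$ for expectation under $P^\mu$. The initial distribution, the transitions, and the law of $T$ cancel in likelihood ratios of histories. Thus $u_i$ is the density with respect to $P^\mu$ of the restriction of $P^{\pi_{k-i}}$ to $\{\prod_{t<T}\mu(a_t\mid s_t)>0\}$. The weights vanish outside this set. Consequently, for every bounded function $f$ of the history,

$$\mathbb E_i[w_if]=\mathbb E_\mu[u_iw_if],\qquad\mathbb E_\mu[(1-u_i)_+]=D_i.\tag{8}$$

Together with (6), this yields

$$\mathbb E_\mu[f]-\sum_i\mathbb E_i[w_if]=\mathbb E_\mu[\xi f].\tag{9}$$

Taking $f=1$ shows that $\beta=\mathbb E_\mu[\xi]$. Part (a) now follows from $0\le z_L\le1$, (8), and Lemma 2.

By the performance difference lemma, $\Delta(\pi)$ is the mean of $g$ under $P^\pi$. It therefore differs from $\mathbb E_\mu[g]$ by at most $2CD(\pi,\mu)$. Taking $f=g$ in (9) gives

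$$\Big|\Delta(\pi)-\sum_i\mathbb E_i[w_ig]\Big|\le C\big(\beta+2D(\pi,\mu)\big),\tag{10}$$

which implies (4).

For part (b), drop the last term of (7) and integrate using (8). The second inequality in (b) follows from $D_i\le1$ and the telescoping identity $\sum_{i=L}^{M-1}1/(b_ib_{i+1})=1/b_L-1/b_M$.

For part (c), let $\mu=\pi$ and $\bar D=\sum_{i<L}\nu_iD_i$. Consider the measures

$$Q=(1-\xi)P^\pi,\qquad Q_0=\sum_{i<L}\nu_i\min\{1,u_i\}P^\pi,\qquad\bar P=\sum_{i<L}\nu_iP^{\pi_{k-i}}.$$

We have $Q\ge Q_0$ because $z_L\le1$. The measure $\bar P-Q_0$ is nonnegative and has mass $\bar D$. Since $Q$ has mass $1-\beta$ and $0\le g+C\le2C$,

$$\sum_i\mathbb E_i[w_ig]-C\beta=\int(g+C)\,dQ-C\ge\int(g+C)\,dQ_0-C\ge\int g\,d\bar P-2C\bar D.$$

By Lemma 2, the last expression is at least $1-\gamma$ times the right-hand side of (1). ∎

### A.3 Proof of Theorem 2

**Upper bound.** Since $\xi\ge0$, identity (9) gives $\operatorname{bias}(w)=\mathbb E_\mu[\xi]=\beta$. For uniform $\nu$, inequality (7) gives

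$$\sum_iu_iw_i^2+\frac2L\xi\le\frac1M+\sum_{i=L}^{M-1}\frac{(1-u_i)_+}{i(i+1)}+\frac{2z_L-z_L^2}{L^2}\sum_{i<L}(1-u_i)_+.$$

Now use $2z_L-z_L^2\le1$, integrate with (8), and apply $D_i\le\delta_i$.

**Lower bound.** Set $\delta_{-1}=0$ and $\delta_M=\gamma$. The MDP starts at a state $s_\circ$, where action $m\in\{0,\dots,M,\bot\}$ leads to an absorbing state $y_m$. All policies agree at the absorbing states. For $0\le m\le M$, let

$$\mu(m\mid s_\circ)=\frac{\delta_m-\delta_{m-1}}\gamma,\qquad\pi_{k-i}(m\mid s_\circ)=\mu(m\mid s_\circ)\,\mathbf 1\{m>i\}.$$

The policy $\pi_{k-i}$ puts its remaining mass $\delta_i/\gamma$ on $\bot$. Every visitation distribution gives mass $1-\gamma$ to $s_\circ$, so $\delta(\mu,\pi_{k-i})=\delta_i$.

Define $m(y_j)=j$ for $0\le j\le M$, and $m(s_\circ)=M$. On the support of $d^\mu$, we have $d^{\pi_{k-i}}(s)=d^\mu(s)\mathbf 1\{i<m(s)\}$. Moreover, $d^\mu\{s:m(s)\le i\}=\delta_i$ for $i<M$.

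Given weights $v$, let $q(s)=\sum_{i<m(s)}\mathbb E_i[v_i\mid s_T=s]$ on the support of $d^\mu$. The definition of bias gives the first inequality below, and the Jensen and Cauchy–Schwarz inequalities give the second:

$$\operatorname{bias}(v)\ge\mathbb E_{s\sim d^\mu}|1-q(s)|,\qquad\sigma^2(v)\ge\mathbb E_{s\sim d^\mu}\Big[\frac{q(s)^2}{m(s)}\Big].$$

When $m(s)=0$, we have $q(s)=0$ and read the quotient as $0$. For $m\ge1$, the minimum of $q^2/m+\frac2L|1-q|$ is attained at $q=\min\{1,m/L\}$, and it equals

$$\psi(m)=\begin{cases}2/L-m/L^2,&m\le L,\\ 1/m,&m\ge L.\end{cases}$$

The same formula gives the correct value $2/L$ at $m=0$. Summation by parts now shows that

$$\sigma^2(v)+\frac2L\operatorname{bias}(v)\ge\mathbb E_{s\sim d^\mu}[\psi(m(s))]=\psi(M)+\sum_{i=0}^{M-1}\big(\psi(i)-\psi(i+1)\big)\delta_i=\Phi.\qquad∎$$

### A.4 Proof of Theorem 3

We use the following form of Freedman's inequality.

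**Lemma 4** (Freedman [20]; see [21, Theorem 1.1]). *Let $X_1,\dots,X_m$ be martingale differences with $|X_t|\le c$, and let $V=\sum_t\mathbb E[X_t^2\mid\mathcal F_{t-1}]$. For all $y,v>0$,*

$$\mathbb P\Big(\sum_tX_t\ge y,\ V\le v\Big)\le\exp\Big(-\frac{y^2}{2v+2cy/3}\Big).$$

In particular, the event that $|\sum_tX_t|>\sqrt{2v\ell}+2c\ell/3$ and $V\le v$ has probability at most $2e^{-\ell}$.

**Deterministic bounds.** Theorem 1 holds for every realization of the policies. If (2) holds, then for either anchor we have $D_i\le\min\{1,(i+1)\eta\}$ and $D(\pi,\mu)\le\eta$. Since $L\le1+\sqrt{x/\eta}$, Theorem 1(a) gives

$$\beta+2D(\pi,\mu)\le\frac{L+1}2\eta+2\eta\le3\eta+\frac12\sqrt{x\eta}.\tag{11}$$

We also claim that

$$\sigma^2(w)\le\bar\sigma^2:=\frac1M+2\eta\log\frac e{x\eta}.\tag{12}$$

If $L=M$, this is immediate from Theorem 1(b). Otherwise $L\ge\sqrt{x/\eta}$. Let $K=\lceil1/\eta\rceil$. In the sum in Theorem 1(b), the terms with $i\ge K$ total at most $1/K\le\eta$. The terms with $L\le i<K$, if there are any, total at most

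$$\eta\sum_{i=L}^{K-1}\frac1i\le\eta\Big(1+\log\frac1{L\eta}\Big)\le\eta\Big(1+\frac12\log\frac1{x\eta}\Big).$$

Since $x\eta\le1$, this proves (12).

**Concentration.** Fix a pair $(\pi,\pi')\in\mathcal C$. Define $g$, $C$, and the anchor with $\pi'$ in the role of the current policy, so that all three are deterministic. The case $C=0$ is trivial, so assume $C>0$.

Order the samples by collection time. The function $w_i$ is determined by the anchor and the policies $\pi_{k-j}$ with $j\ge i$. It is therefore known before batch $i$ is drawn, and

$$X_{i,j}=\frac1n\big(w_i(h_{i,j})g(h_{i,j})-\mathbb E_i[w_ig]\big)$$

is a martingale difference sequence. By Lemma 3, $|X_{i,j}|\le2C/(nL)$. Its predictable variation is at most $C^2\sigma^2(w)/n$.

Apply Lemma 4 with $v=C^2\bar\sigma^2/n$. Outside an event of probability $2e^{-\ell}=\alpha/N$, the condition $\sigma^2(w)\le\bar\sigma^2$ implies

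$$\Big|\sum_{i,j}X_{i,j}\Big|\le C\Big(\sqrt{2x\bar\sigma^2}+\frac{4x}{3L}\Big).\tag{13}$$

By a union bound, this implication holds for all pairs in $\mathcal C$ with probability at least $1-\alpha$.

On that event, consider any pair with $\pi'=\pi_k$ for which (2) holds. Then (12), and hence (13), applies. Because $x\le M$,

$$\frac xL\le\max\Big\{\frac xM,\sqrt{x\eta}\Big\}\le\sqrt{\frac xM}+\sqrt{x\eta}.$$

Combining (10), (11), and (13), and using $\log(e/(x\eta))\ge1$, we conclude that

$$\frac{|\widehat S(\pi)-\Delta(\pi)|}C\le3\eta+\Big(\sqrt2+\frac43\Big)\sqrt{\frac xM}+\Big(\frac12+2+\frac43\Big)\sqrt{x\eta\log\frac e{x\eta}}\le4\mathcal R.\qquad∎$$

### A.5 Proof of Theorem 4

For GePPO, the sample size requirement is $\sum_i\nu_i^2\le1/B$. Let $f(t)=\nu_{\lfloor t\rfloor}$, extended by zero to a probability density on $[0,\infty)$. Its mean is $m=\sum_i\nu_i(i+\frac12)$. By the Cauchy–Schwarz inequality,

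$$2m=\int_0^\infty(3m-t)f(t)\,dt\le\int_0^{3m}(3m-t)f(t)\,dt\le\sqrt{9m^3/B}.$$

Hence $m\ge4B/9$, and the gain $B/\sum_i\nu_i(i+1)$ is at most $9/4$.

For the sequential weights, (3) gives $D_i\le i\eta$. By Theorem 1(a),

$$\beta+2D(\pi,\pi_k)\le\frac{L-1}2\eta+2\eta=\frac{L+3}{2L}\eta_0\le2\eta_0.$$

By Theorem 1(b),

$$\sigma^2(w)\le\frac1M+\eta\sum_{i=L}^{M-1}\frac1{i+1}\le\frac1M+\eta\log\frac ML\le\frac{\eta_0}L\Big(1+\log\frac2{\eta_0}\Big)=\frac\kappa L\le\frac1B.$$

The gain is $B\eta/\eta_0=B/L$, and $L\le2\max\{1,B\kappa\}$. ∎

### A.6 Proof of Theorem 5

**Construction.** Let $q_{-1},q_0,\dots,q_{M-1}$ be distributions on a finite set of initial actions, with $\operatorname{TV}(q_{i-1},q_i)\le\eta$ for $0\le i<M$. Let $\theta$ map the initial actions to $[0,1]$, and put $G=\mathbb E_{q_{-1}}[\theta]$. We specify these objects below.

We define MDPs indexed by $j\in\{0,\dots,N\}$. Each starts at a state $s_\circ$ with zero reward. An initial action $a$ leads to an absorbing state $y\in\{-1,1\}^N$. In MDP $0$, the state $y$ is uniform. In MDP $j\ge1$, it has probability $2^{-N}(1+\theta(a)y_j)$. The actions at $y$ are the pairs $(l,\pm)$ with $1\le l\le N$. Their rewards are $\pm y_l/\tau$, where $\tau=(1-\gamma)^2\eta$.

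The prior policy $\pi_{k-i}$ plays $q_i$ at $s_\circ$ and is uniform elsewhere. The candidate $\pi^l$ plays $q_{-1}$ at $s_\circ$. Elsewhere it plays $(l,+)$ with probability $\tau$ and a uniform action otherwise. Consecutive prior policies satisfy $\delta\le\gamma\eta$, and

$$\delta(\pi^l,\pi_k)\le\gamma\eta+\frac{\gamma^2\tau}{1-\gamma}\le\eta.$$

Hence (2) holds.

Every prior policy has value zero at every state, so its advantage function equals the reward function. The inputs of the procedure other than the samples are therefore the same in all $N+1$ MDPs. For the candidate $\pi^l$, we have $g(s_\circ)=0$ and $g(y)=y_l$. Thus $C^{\pi^l,\pi_k}=1$, and in MDP $j$,

$$\Delta(\pi^l)=\gamma G\,\mathbf 1\{l=j\}.$$

**Testing argument.** Let $\mathbb P_j$ be the law of the data in MDP $j$. The Kullback–Leibler divergence of a random sign with mean $t$ from a fair sign is at most $t^2$, which is the corresponding $\chi^2$ divergence. By the chain rule, $\operatorname{KL}(\mathbb P_j\Vert\mathbb P_0)\le nI$, where

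$$I=\sum_{i=0}^{M-1}\mathbb E_{q_i}[\theta^2]\ \text{ for trajectories},\qquad I=\sum_{i=0}^{M-1}\big(\mathbb E_{q_i}[\theta]\big)^2\ \text{ for state-action pairs}.$$

The second formula holds because a pair observed at $s_\circ$ has the same law in every MDP, while a pair observed at $y$ does not include the initial action.

We claim that

$$I\le x/4\quad\Longrightarrow\quad\zeta\ge\gamma G.\tag{14}$$

Suppose that $\zeta<\gamma G$. For $1\le j\le N$, let $E_j$ be the event that $\widehat\Delta_j>0$ and $\widehat\Delta_l\le0$ for all $l\ne j$. These events are disjoint. The definition of slack gives $\mathbb P_j(E_j)\ge1-\alpha$ and $\sum_j\mathbb P_0(E_j)\le\alpha$. Choose $j$ with $\mathbb P_0(E_j)\le\alpha/N$. By the data processing inequality,

$$\operatorname{KL}(\mathbb P_j\Vert\mathbb P_0)\ge(1-\alpha)\log\frac N\alpha-\log2\ge\frac78\ell-\frac{15}8\log2\ge\frac{13}{32}\ell,$$

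where we used $\ell\ge4\log2$. This contradicts $nI\le\ell/4$ and proves (14).

**Part (a).** Put $Z=\zeta/\gamma$. We apply (14) to four choices.

1. Use two initial actions $1$ and $\bot$, with $q_{-1}(1)=\eta$, $q_i(1)=0$ for $i\ge0$, and $\theta(a)=\mathbf 1\{a=1\}$. Then $I=0$, so $Z\ge\eta$.

2. Use one initial action, with $\theta=\frac12\sqrt{x/M}$. Then $I=x/4$, so $Z\ge\frac12\sqrt{x/M}$.

For the remaining two choices, let $K=\lfloor1/\eta\rfloor$, so that $\frac12\le K\eta\le1$. Use the initial actions $1,\dots,K,\bot$. Set $q_i(m)=\eta\,\mathbf 1\{m>i+1\}$ for $1\le m\le K$ and $i\ge-1$, and put the remaining mass on $\bot$. Consecutive distributions are within distance $\eta$. With $\theta(\bot)=0$, we have

$$G=\eta\sum_{m=1}^K\theta(m),\qquad I\le\eta\sum_{m=1}^Km\,\theta(m)^2.$$

3. Take $\theta(m)=\frac12\sqrt{x\eta}$ for $1\le m\le K$. Then $I\le K^2\eta^2x/4\le x/4$, so $Z\ge\frac14\sqrt{x\eta}$.

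4. Let $\lambda=-\log(\eta+\sqrt{x\eta})$, and suppose that $\lambda\ge1/4$. Put $m_0=\lceil\sqrt{x/\eta}\,\rceil$. Then $\eta m_0\le e^{-\lambda}<1$, so $m_0\le K$ and
$$H:=\sum_{m=m_0}^K\frac1m\ge\log\frac{K+1}{m_0}\ge\lambda.$$
Take $\theta(m)=\frac1{2m}\sqrt{x/(\eta H)}$ for $m_0\le m\le K$, and $\theta(m)=0$ otherwise. Then $\theta\le1/(2\sqrt H)\le1$, $I\le x/4$, and $G=\frac12\sqrt{x\eta H}$. Hence $x\eta\lambda\le4Z^2$.

If $\lambda<1/4$, the inequality $x\eta\lambda\le4Z^2$ follows from choice 3, so it holds in all cases. Finally,

$$\log\frac e{x\eta}=1+2\lambda+2\log\big(1+\sqrt{\eta/x}\big)\le1+2\lambda+2\sqrt{\eta/x},$$

and therefore

$$x\eta\log\frac e{x\eta}\le x\eta+2x\eta\lambda+2\eta\sqrt{x\eta}\le16Z^2+8Z^2+8Z^2.$$

It follows that $\mathcal R\le(1+2+\sqrt{32})Z\le9Z$.

**Part (b).** Let $G=(3x\eta/4)^{1/3}$, which is at most $1$. Use two initial actions $1$ and $\bot$, with $\theta(a)=\mathbf 1\{a=1\}$ and $q_i(1)=(G-(i+1)\eta)_+$ for $i\ge-1$. Then $\mathbb E_{q_{-1}}[\theta]=G$, and for state-action pairs,

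$$I\le\sum_{m\ge1}(G-m\eta)_+^2\le\frac1\eta\int_0^Gt^2\,dt=\frac{G^3}{3\eta}=\frac x4.$$

By (14), $\zeta\ge\gamma(3x\eta/4)^{1/3}\ge0.9\,\gamma\,(x\eta)^{1/3}$. ∎
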